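\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{ass}{\bf Assumption}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{property}{\bf Property}[section]
\newcommand{\m}{{\rm m}}
\newcommand{\km}{k_{\underline m}}
\newcommand{\kM}{k_{\overline m}}
\newcommand{\eproof}{\hfill\rule{2mm}{2mm}}

\begin{document}

\title{Dynamic-Gain Disturbance Observers for Legged Robots:
Predefined Convergence via a Maximum Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Cai, Zuo, Zhu and Ding proved that the error of their disturbance
observer for legged robots is at most a constant divided by the
time-varying observer gain. Their hypotheses are standard bounds on the
model, bounded motion, a bounded disturbance with bounded derivative, and
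a growth condition on the gain. We give a short proof under the same
hypotheses. The observer is a first-order filter, and it suffices to
differentiate the filter equation once and evaluate it where the filter
output moves fastest. No Lyapunov decay estimate, comparison lemma or
integration is needed. The argument also lowers the constant. Two examples
show that the new factor is optimal over the admissible class, and that in
general the constant must depend on the velocity bound of the robot.
\end{abstract}

\section{Introduction}

A legged robot is subject to payloads, pushes and actuator faults that its
sensors do not report. A disturbance observer reconstructs these forces
from the motion and the known inputs, so that a controller can cancel them.
The nonlinear observer of \cite{chen2000} and the momentum observers
surveyed in \cite{haddadin2017} do so without measuring acceleration. With
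a constant gain, they generally lag behind a varying disturbance and leave
a persistent error.

Increasing gains are an established way to suppress such errors
\cite{song2017,wang2019}. Li, Cai, Zuo, Zhu and Ding \cite{li2025} apply
this idea to legged robots, with a gain $\alpha(\mu(t))$ composed of a
comparison function $\alpha$ and an increasing function $\mu$. Their main
result, \cite[Theorem 3.1]{li2025}, bounds the estimation error by a
multiple of $1/\alpha(\mu(t))$. Its proof starts from a quadratic Lyapunov
function and Young's inequality, and passes to a second Lyapunov function
by changing the supply function \cite{chenhuang2015}. It then applies the
comparison lemma \cite{khalil2002} and evaluates the resulting integral.
We know of no other proof written for this theorem.

Estimates of the same type occur elsewhere. Labbadi and Efimov
\cite{labbadi2025} treat polynomially growing gains by a change of time,
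variation of constants and an integral lemma. The closest general result is
the differential inequality of Hoang and Ramm \cite{hoang2010,ramm2010},
which is proved by comparison with a supersolution. For a continuously
differentiable gain, applying it to the norm of the filter error with a
supersolution proportional to $1/\alpha(\mu)$ would also give our key bound
\eqref{eq:speed}. We therefore claim no novelty for that bound as a fact
about differential equations.

This study gives a direct proof that uses none of these tools. Its
ingredients are classical. Scaling an error by a growing gain is familiar
from \cite{song2017}, and testing an equation at a maximum point is the
basic step of the maximum principle \cite{protter1967}. The contributions
are as follows.

(1) We prove \cite[Theorem 3.1]{li2025} under its original hypotheses. The
scaled error is, up to sign, the velocity of the filter output. The whole
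convergence analysis then reduces to one identity, \eqref{eq:key},
evaluated at one instant.

(2) The proof replaces the factor $(1-\sigma)^{-1/2}$ obtained in
\cite{li2025} by $(1-\sigma/2)^{-1}$, where $\sigma\in(0,1)$ is the
parameter of the growth condition. It also replaces the sum of the initial
and disturbance terms by their maximum.

(3) We show by examples that the new factor cannot be lowered over the
admissible class, and that the constant $\tilde\sigma$ in the original
statement must in general depend on the velocity bound.

Section \ref{sec:pre} fixes the model and the hypotheses. Section
\ref{sec:main} recalls the observer and contains the proof. The examples
are in Section \ref{sec:ex}, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm,
and $t_0$ for the initial time. A dot denotes a total time derivative, and
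$\alpha'$ is the derivative of $\alpha$ in its own argument. The class
$\mathcal K_\infty$ consists of the continuous, strictly increasing,
unbounded functions on $[0,\infty)$ that vanish at $0$.

\subsection{Problem formulation}

The setting is that of \cite{li2025}. A robot with $n$ actuated joints has
configuration $\bm q\in\mathbb R^{6+n}$ and obeys
\begin{equation}\label{eq:model}
\bm M(\bm q)\ddot{\bm q}=\bm h+\bm d(t),
\end{equation}
where $\bm M$ is the symmetric, differentiable inertia matrix and $\bm d$
is the unknown disturbance. The known forces are collected in
\[
\bm h=\bm S^\top\bm\tau+\bm J_{st}^\top\bm F_r
-\bm C(\bm q,\dot{\bm q})\dot{\bm q}-\bm G(\bm q).
\]
Here $\bm S=[\bm 0_{n\times6}\ \ \bm I_n]$, $\bm\tau$ is the joint torque,
$\bm J_{st}$ and $\bm F_r$ are the contact Jacobian and contact forces,
$\bm C$ is the Coriolis matrix, and $\bm G$ is the gravity vector.

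\begin{property}\label{p:1}
There are constants $\km,\kM,k_c,k_g>0$ such that
$\km\bm I\le\bm M(\bm q)\le\kM\bm I$,
$\|\bm C(\bm q,\dot{\bm q})\|\le k_c\|\dot{\bm q}\|$ and
$\|\bm G(\bm q)\|\le k_g$ for all $\bm q,\dot{\bm q}$.
\end{property}

\begin{property}\label{p:2}
$\dot{\bm M}=\bm C+\bm C^\top$.
\end{property}

\begin{ass}\label{a:1}
The disturbance is differentiable, and
$d_\m=\sup_{t\ge t_0}\|\bm d(t)\|$ and
$\dot d_\m=\sup_{t\ge t_0}\|\dot{\bm d}(t)\|$ are finite.
\end{ass}

\begin{ass}\label{a:2}
Both $q_\m=\sup_{t\ge t_0}\|\bm q(t)\|$ and
$\dot q_\m=\sup_{t\ge t_0}\|\dot{\bm q}(t)\|$ are finite.
\end{ass}

\begin{definition}[$\mathcal K_F$ functions \cite{li2025}]
A continuously differentiable, strictly increasing function
$\mu:[t_0,\infty)\to[0,\infty)$, bounded or not, is of class
$\mathcal K_F$ if, for some constant $\tilde b>0$,
\begin{equation}\label{eq:mu}
\dot\mu(t)\le\tilde b\,\mu(t)^2,\qquad t\ge t_0.
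\end{equation}
\end{definition}

\begin{remark}
Such a function has $\mu(t_0)>0$. Indeed, for $t>t_0$ we have $\mu(t)>0$
and $\frac{\mathrm d}{\mathrm dt}(1/\mu)\ge-\tilde b$, so $1/\mu$ stays
bounded as $t\downarrow t_0$.
\end{remark}

\textbf{Objective}: For the estimate $\hat{\bm d}$ defined below, show that
the error $\tilde{\bm d}=\hat{\bm d}-\bm d$ has \emph{predefined
convergence}. This means that, for some
$\gamma,\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ and all $t\ge t_0$,
\begin{equation}\label{eq:obj}
\|\tilde{\bm d}(t)\|\le
\frac{\alpha_1(\|\tilde{\bm d}(t_0)\|)+\alpha_2(d_\m)+\alpha_3(\dot d_\m)}
{\gamma(\mu(t))}.
\end{equation}

\section{Observer Design and Convergence Analysis}\label{sec:main}

\subsection{External Disturbance Observer}

Let $\mu\in\mathcal K_F$, let $\alpha\in\mathcal K_\infty$ be
differentiable, and put $a(t)=\alpha(\mu(t))>0$. The observer of
\cite{li2025} is
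\begin{equation}\label{eq:obs}
\begin{gathered}
\hat{\bm d}=\bm M\hat{\bm D},\qquad
\hat{\bm D}=\bm\xi+a\dot{\bm q},\\
\dot{\bm\xi}=-\dot a\dot{\bm q}-a\bm M^{-1}\bm h-a\hat{\bm D},
\end{gathered}
\end{equation}
with arbitrary initial state $\bm\xi(t_0)$.

\subsection{Stability and Convergence Analysis}

Put $\bm D=\bm M^{-1}\bm d$, and let $\bm v$ be the time derivative of
$\hat{\bm D}$. By \eqref{eq:obs} and \eqref{eq:model},
\[
\bm v=a(\ddot{\bm q}-\bm M^{-1}\bm h-\hat{\bm D})=a(\bm D-\hat{\bm D}).
\]
In particular, $\bm v$ is differentiable. With the time constant $r=1/a$,
this reads
\begin{equation}\label{eq:filter}
\bm D=\hat{\bm D}+r\bm v,\qquad \tilde{\bm d}=-r\bm M\bm v.
\end{equation}
So the objective amounts to a bound on the speed $\|\bm v\|$.

\begin{theorem}\label{thm}
Let the robot \eqref{eq:model} satisfy Properties \ref{p:1}--\ref{p:2} and
Assumptions \ref{a:1}--\ref{a:2}. Let $\mu\in\mathcal K_F$, and let
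$\alpha\in\mathcal K_\infty$ be differentiable with
\begin{equation}\label{eq:alpha}
\alpha'(s)\le\frac{\sigma\,\alpha(s)^2}{2\tilde b\,s^2},\qquad s>0,
\end{equation}
for some $\sigma\in(0,1)$. Then the observer \eqref{eq:obs} satisfies, for
all $t\ge t_0$,
\begin{equation}\label{eq:main}
\|\tilde{\bm d}(t)\|\le\frac{\kM}{a(t)}
\max\left\{\frac{a(t_0)\|\tilde{\bm d}(t_0)\|}{\km},\
\frac{L}{1-\sigma/2}\right\},
\end{equation}
where $L=2\km^{-2}k_c\dot q_\m d_\m+\km^{-1}\dot d_\m$. In particular,
\eqref{eq:obj} holds with the functions of \cite[Theorem 3.1]{li2025},
\begin{equation}\label{eq:functions}
\begin{aligned}
\gamma(s)&=\alpha(s),\\
\alpha_1(s)&=\kM\km^{-1}\alpha(\mu(t_0))\,s,\\
\alpha_2(s)&=2\kM\tilde\sigma^{-1/2}\km^{-2}k_c\,s,\\
\alpha_3(s)&=\kM\tilde\sigma^{-1/2}\km^{-1}s,
\end{aligned}
\end{equation}
and the constant
$\tilde\sigma=(1-\sigma/2)^2/\max\{1,\dot q_\m\}^2\in(0,1)$.
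\end{theorem}

\noindent{\bf Proof: }
The hypotheses give
\begin{gather*}
\dot r=-\frac{\alpha'(\mu)\dot\mu}{\alpha(\mu)^2}\ge-\frac\sigma2,\\
\|\dot{\bm D}\|=\|\bm M^{-1}(\dot{\bm d}-\dot{\bm M}\bm D)\|\le L.
\end{gather*}
The first line uses \eqref{eq:alpha} and $0\le\dot\mu\le\tilde b\mu^2$. The
second comes from differentiating $\bm M\bm D=\bm d$, with
$\|\bm M^{-1}\|\le\km^{-1}$ and $\|\dot{\bm M}\|\le2k_c\dot q_\m$.

Differentiate the first equation of \eqref{eq:filter}:
\begin{equation}\label{eq:key}
\dot{\bm D}=(1+\dot r)\bm v+r\dot{\bm v}.
\end{equation}
Fix $t$, and let $t^*$ maximize $\|\bm v\|$ on $[t_0,t]$. If $t^*>t_0$,
the left derivative of $\|\bm v\|^2$ at $t^*$ is nonnegative, that is,
$\bm v^\top\dot{\bm v}\ge0$. Multiplying \eqref{eq:key} by $\bm v^\top$ at
$t^*$ then gives
\[
(1-\sigma/2)\|\bm v\|^2\le\bm v^\top\dot{\bm D}\le L\|\bm v\|.
\]
Whether $t^*>t_0$ or $t^*=t_0$, it follows that
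\begin{equation}\label{eq:speed}
\|\bm v(t)\|\le\max\left\{\|\bm v(t_0)\|,\ \frac{L}{1-\sigma/2}\right\}.
\end{equation}

By \eqref{eq:filter},
$\km\|\bm v\|\le a\|\tilde{\bm d}\|\le\kM\|\bm v\|$, so \eqref{eq:speed}
yields \eqref{eq:main}. To obtain \eqref{eq:functions}, bound the maximum
by the sum, and note that $\tilde\sigma^{-1/2}$ is at least both
$1/(1-\sigma/2)$ and $\dot q_\m/(1-\sigma/2)$.
\eproof

\begin{remark}
The statement in \cite{li2025} asks only for some $\tilde\sigma\in(0,1)$.
The proof there works with $\tilde\sigma=1-\sigma$ and arrives at
\[
a(t)\|\tilde{\bm d}(t)\|\le
\kM\left(\frac{a(t_0)\|\tilde{\bm d}(t_0)\|}{\km}
+\frac{L}{\sqrt{1-\sigma}}\right).
\]
This also follows from \eqref{eq:main}, because $(1-\sigma/2)^2>1-\sigma$.
The factor $\dot q_\m$ in $L$ does not appear in the function $\alpha_2$
printed in \cite{li2025}. One can restore it there and keep
$\tilde\sigma=1-\sigma$, or absorb it into $\tilde\sigma$ as in Theorem
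\ref{thm}. Both versions are thus proved. Section \ref{sec:vel} shows that
the factor cannot simply be dropped.
\end{remark}

\begin{remark}
For constant $r$, the signal $\bm v$ is the ``dirty derivative'' of $\bm D$,
a low-pass filtered copy of $\dot{\bm D}$ \cite{marchi2022}. Identity
\eqref{eq:key} shows that a varying time constant only changes the
coefficient of $\bm v$ from $1$ to $1+\dot r$. The growth conditions
\eqref{eq:mu} and \eqref{eq:alpha} serve to keep this coefficient away from
zero.
\end{remark}

\begin{remark}
The proof also covers jumps in the torques and contact forces, provided
$\dot{\bm q}$ and $\bm\xi$ are locally absolutely continuous and
\eqref{eq:model} and \eqref{eq:obs} hold almost everywhere. The gain is
locally Lipschitz because $-\sigma/2\le\dot r\le0$. Hence $\hat{\bm D}$ is
locally absolutely continuous, and its derivative equals the continuous
function $a(\bm D-\hat{\bm D})$ almost everywhere. Therefore
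\eqref{eq:filter} holds at every instant.
\end{remark}

\section{Analytical Examples}\label{sec:ex}

These examples concern the constants and play no part in the proof. In
both, $t_0=0$, $\bm G=\bm0$, $\bm F_r=\bm0$, and $\bm\xi(0)$ is chosen so
that $\tilde{\bm d}(0)=\bm0$. We write $\bm e$ for the last coordinate
vector, which is an actuated direction.

\subsection{Optimality of the Factor $(1-\sigma/2)^{-1}$}

Let $\theta=\sigma/2$, $\alpha(s)=s$ and $\tilde b=\theta$, so that
\eqref{eq:alpha} holds. Fix $0<T<1/\theta$. On $[0,T]$ take
\[
\mu(t)=\frac1{1-\theta t},\qquad \bm d(t)=t\,\bm e.
\]
For $t>T$, continue $\mu$ along its tangent line and put
$\bm d(t)=(T+\sin(t-T))\bm e$. Then $\mu\in\mathcal K_F$ and
$\dot d_\m=1$. Take $\bm M=\bm I$, $\bm C=\bm0$ and $\km=\kM=1$, and let
the torque cancel $\bm d$ so that $\bm q\equiv\bm0$. This gives $L=1$.

On $[0,T]$, the solution of \eqref{eq:key} with $\bm v(0)=\bm0$ is
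\[
\bm v(t)=\frac{1-(1-\theta t)^{(1-\theta)/\theta}}{1-\theta}\,\bm e.
\]
Thus $a(T)\|\tilde{\bm d}(T)\|=\|\bm v(T)\|$ tends to $1/(1-\theta)$ as
$T\uparrow1/\theta$. No smaller factor in \eqref{eq:main} is valid for all
admissible data.

\subsection{Dependence on the Velocity Bound}\label{sec:vel}

Take any admissible gain with $a(t)\to\infty$. With
$x=\bm e^\top\bm q$, let
\[
\bm M=\operatorname{diag}\Big(1,\dots,1,\frac1{2+\sin x}\Big),\quad
\bm C=\tfrac12\dot{\bm M},\quad \bm d\equiv\bm e.
\]
Properties \ref{p:1}--\ref{p:2} hold with $\km=1/3$, $\kM=1$ and
$k_c=1/2$. For $\omega>0$, choose the torque that produces
$\bm q(t)=\sin(\omega t)\bm e$. Then $\dot q_\m=\omega$, while $q_\m=1$,
$d_\m=1$ and $\dot d_\m=0$.

Suppose that $a\|\tilde{\bm d}\|\le B$ at all times, so that
$\|\bm v\|\le3B$. Between consecutive extrema $t$ and $t+\pi/\omega$ of
$x$, the vector $\bm D=(2+\sin x)\bm e$ moves a distance $2\sin1$. By
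\eqref{eq:filter},
\[
2\sin1\le3B\big(\pi/\omega+r(t)+r(t+\pi/\omega)\big).
\]
Letting $t\to\infty$ gives $B\ge2\omega\sin(1)/(3\pi)$. Here
\eqref{eq:obj} with \eqref{eq:functions} asserts the bound
$B=9\tilde\sigma^{-1/2}$. Hence $\tilde\sigma^{-1/2}$ must grow at least
linearly with $\dot q_\m$, which is the rate in Theorem \ref{thm}.

\section{Conclusion}\label{sec:con}

Under the hypotheses of \cite{li2025}, predefined convergence of the
dynamic-gain observer follows from the differentiated filter equation at an
instant of maximal speed. The argument recovers the original theorem with a
smaller constant and makes its dependence on the robot's velocity explicit.
Like the original analysis, it assumes exact measurements and continuous
velocities. Sensor noise and impacts are not addressed.

\end{document}
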